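# Sample complexity of score-based feature ranking in Markov networks: a transition from polynomial to exp(Θ(√K))

Claude

*Autonomous unpublished manuscript*

## Abstract

Teisseyre (2016) proposed to rank the features of a multi-label problem by regressing each label on the remaining labels and adding up the score statistics of each feature. We determine how many observations this ranking needs. We consider an Ising model with $K$ labels, bounded fields, and interactions whose absolute sum at each label is at most $W$. Among $p$ features, one is relevant, binary and not rare, and has an effect of constant size. The others are independent of it and of the labels. The regressions include an intercept.

For fixed $W<4$, the relevant feature is ranked first after $(K^4\log p)^{1+o(1)}$ observations. For fixed $W>4$ and $p\ge K^3$, the worst-case number of observations is $e^{\Theta(\sqrt K)}\log p$.

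The lower bound comes from an explicit model with rare irrelevant features, in which all constants of Teisseyre's theorem on the score statistic stay bounded. It also holds without an intercept and for the rankings with feature-dependent interactions. After a change of the denominator of the statistic, $K^4\log p$ observations suffice for every fixed $W$ and large $K$.

## 1. Introduction

In multi-label classification an object, such as a document or a patient record, is described by $p$ features and carries $K$ binary labels. The number of features is often large, and in text categorization most of them are indicators of rare words. It is therefore common to order the features by some measure of importance and to keep the top of the list.

Teisseyre [1] introduced a ranking which takes the dependence between labels into account. First, each label is regressed on the other labels by logistic regression. Then every feature is tested against each of these $K$ null fits with Rao's score statistic [2], and the statistics are added. No model is refitted, so the method is fast.

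The justification given in [1] has two parts. The statistic of an irrelevant feature is approximately $\chi^2_1$. The statistic of a relevant feature is at least of order $n/K^3$, where $n$ is the sample size and the other constants are fixed [1, Theorem 1]. Together these suggest that the ranking is correct once $n$ exceeds a polynomial in $K$ times $\log p$.

In this paper we show how far such a guarantee can go. We work in the simplest favourable case: the Ising model is correct, its fields and the total interaction strength $W$ at each label are bounded, and there is one relevant binary feature. The results are as follows.

- For $W<4$ the suggested guarantee holds, with $(\log p)^{1+o(1)}$ in place of $\log p$.
- For $W>4$ it is false. On one fixed distribution with $p\ge K^3$ features, many irrelevant features precede the relevant one at every sample size between $K^4\log p$ and $e^{c\sqrt K}\log p$.
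- This is the worst that can happen, since $e^{C\sqrt K}\log p$ observations suffice for every fixed $W$.
- A simpler statistic, computed from the same null fits, needs only $K^4\log p$ observations.

The failure comes from the null fits, which all features share. They omit the relevant feature, so they are misspecified when an irrelevant feature is tested. A misspecified fit can be wrong by $\sqrt K$ on the log-odds scale for a small group of observations. The denominator of the score statistic exponentiates this error.

Section 2 reviews related work. Section 3 defines the model, states the main theorem and presents the example. Section 4 describes the modified ranking, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related work

The closest work is [1], which bounds the score of a relevant feature from below but does not compare it with the scores of irrelevant ones. Screening guarantees for a single response are given in [3] for marginal fits, in [4] for fits adjusted for a set of covariates, and in [5] for score statistics. They are sufficient conditions for retaining the relevant features. We know of no earlier superpolynomial lower bound for score ranking in terms of the number of adjusting variables.

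Score and chi-squared statistics are known to be badly calibrated for rare words [6], and for rare genetic variants when the response is unbalanced [7]. In our example the response is balanced and all true conditional probabilities stay away from 0 and 1. The extreme probabilities are created by the null fit. Freedman [8] describes other ways in which score tests fail.

Finite-sample results for logistic regression include bounds on the maximum likelihood estimator, also under misspecification [9]. In a correctly specified model of dimension $d\ge3$, the worst-case $(1-\delta)$-quantile of the likelihood ratio over all designs has order $d\log(en/d)+\log(1/\delta)$ [10]. These results do not concern a score statistic evaluated at a misspecified fit.

Ising models of bounded interaction strength can be learned by node-wise logistic regression at every temperature [11]. Gaitonde and Mossel [12] point out that such guarantees do not reflect the Curie–Weiss phase transition. Bento and Montanari [13] showed that several simple algorithms for learning the graph fail when correlations become long-ranged. Here the transition appears in the sample complexity of feature ranking, at exactly the Curie–Weiss critical point.

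Several of our tools are borrowed. We use Mendelson's small-ball method [14] and the Gaussian representation of the Curie–Weiss model, as in Ellis and Newman [15]. The proof of Lemma 1 adapts the concentration argument from Stein's method [16]. Related anti-concentration bounds for Ising models appear in [17].

## 3. Feature importance measures and their sample complexity

We write $\sigma(t)=1/(1+e^{-t})$, and $\mathbf y_{-k}$ for the label vector $\mathbf y\in\{0,1\}^K$ without its $k$-th coordinate. The superscript $(i)$ refers to the $i$-th of $n$ independent observations.

The numbers $W>0$ and $G\ge2$ are fixed throughout. Positive constants $c,C,K_0$ depend only on them, and $c,C$ may change from line to line. We assume $K\ge K_0$ and $p\ge3$. The term $o(1)$ tends to zero as $K\to\infty$, uniformly in $n$, $p$ and the distribution.

### 3.1. Ising model with one relevant feature

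Let $x=x_1\in\{0,1\}$ and

$$
P(\mathbf y\mid x)\propto\exp\Big[\sum_k(h_k+a_kx)y_k+\sum_{k<l}\beta_{kl}y_ky_l\Big],\qquad \beta_{kl}=\beta_{lk}. \tag{1}
$$

For $h=0$ this is the model with constant interaction terms from [1]. The class $\mathcal M(K,p,W)$ consists of the distributions satisfying (1) and

$$
\max_k\sum_{l\ne k}|\beta_{kl}|\le W,\qquad \max_k|h_k|\le G,\qquad \frac1G\le\max_k|a_k|\le G,\qquad \frac1G\le P(x=1)\le1-\frac1G,
$$

in which the real vector $(x_2,\dots,x_p)$ is independent of $(x_1,\mathbf y)$.

The log-odds of $y_k$ given $(x,\mathbf y_{-k})$ are

$$
\eta_k=h_k+a_kx+\sum_{l\neq k}\beta_{kl}y_l .
$$

Hence every label has conditional variance at least $v:=\sigma'(W+2G)$.

### 3.2. Score statistics

Let $\mathcal F_k$ be the space of affine functions of $\mathbf y_{-k}$, and let $\hat f_k\in\mathcal F_k$ be the maximum likelihood logistic fit of $y_k$. Its residuals and weights are

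$$
r_k^{(i)}=y_k^{(i)}-\sigma(\hat f_k^{(i)}),\qquad w_k^{(i)}=\sigma'(\hat f_k^{(i)}).
$$

The likelihood equations say that the residuals are orthogonal to $\mathcal F_k$. The score statistic of a variable $z$ is

$$
u_k(z)=\frac{\big(\sum_i z^{(i)}r_k^{(i)}\big)^2}{\min_{f\in\mathcal F_k}\sum_i w_k^{(i)}\big(z^{(i)}-f^{(i)}\big)^2}. \tag{2}
$$

The denominator is the Schur complement used in [1]. If it vanishes, so does the numerator, and we put $u_k(z)=0$. The main ranking of [1], called *ising+score*, uses

$$
\mathrm{imp}(x_j)=\sum_k u_k(x_j).
$$

Two further measures in [1] allow for feature-dependent interactions:

$$
\mathrm{imp}'(x_j)=\sum_k\Big[u_k(x_j)+\sum_{l\ne k}u_k(x_jy_l)\Big],\qquad \mathrm{imp}''(x_j)=\sum_kU_k(x_j).
$$

Here $U_k(x_j)$ is the joint score statistic of $x_j$ and the products $x_jy_l$, $l\ne k$, with a generalized inverse where necessary. Each of these statistics equals

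$$
\max_g\frac{\big(\sum_i g^{(i)}r_k^{(i)}\big)^2}{\sum_i w_k^{(i)}\big(g^{(i)}\big)^2}, \tag{3}
$$

where $g$ ranges over the span of $\mathcal F_k$ and the added variables, and does not vanish on the sample. In particular, $U_k(x_j)\ge u_k(x_j)$.

The formulas in [1] have no intercept. Without one the residuals need not sum to zero, so a feature can gain score merely from having a nonzero mean. Our upper bounds therefore use an intercept. The lower bound holds in both versions.

### 3.3. Properties of the ranking

We say that a ranking *succeeds* if all null fits exist and $x_1$ has strictly the largest importance. Let $n^*(K,p,W)$ be the least $n_0$ such that *ising+score* succeeds with probability at least $0.9$ for every $n\ge n_0$ and every distribution in $\mathcal M(K,p,W)$.

**Theorem 1.**

**(a)** *For every $W$, we have $n^*\le e^{C\sqrt K}\log p$.*

**(b)** *If $W<4$, then $n^*\le C_\varepsilon\,(K^4\log p)^{1+\varepsilon}$ for every $\varepsilon>0$, where $C_\varepsilon$ depends only on $\varepsilon,W,G$.*

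**(c)** *If $W>4$ and $p\ge K^3$, then $n^*\ge e^{c\sqrt K}\log p$.*

Let us comment on the statement. In the $\pm1$ coding of labels, $W=4$ corresponds to total interaction strength 1. This is both the boundary of Dobrushin's condition and the critical point of the Curie–Weiss model. Parts (a) and (c) match in their dependence on $K$ and on $p$, up to the constant in the exponent. The power $K^4$ has not been optimized.

### 3.4. An example on which the ranking fails

Let $W>4$ and $J=(W+4)/2$. Define

$$
\phi(\xi)=\xi^2/J-2\log\cosh(\xi/2).
$$

The derivative $\phi'(\xi)=2\xi/J-\tanh(\xi/2)$ is strictly convex on $(0,\infty)$, vanishes at 0 and tends to infinity. Since $J>4$, it is negative just to the right of 0. Thus $\phi$ has exactly two minimizers $\pm\xi_*$, with $\xi_*>0$ and $\phi''(\xi_*)>0$.

Write $K-1=2N+d$ with integers $N,d$ such that $|d-(\log K)/\xi_*|\le1$. Split the labels $2,\dots,K$ into a block $A$ of size $N+d$ and a block $B$ of size $N$. Put $s_k=1$ on $A$, $s_k=-1$ on $B$, and $\beta=J/(2N)$. In (1) take $P(x=1)=1/2$ and

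$$
h=0,\qquad a_1=1,\qquad \beta_{1l}=0,\qquad a_k=\frac{s_k}{\sqrt N},\qquad \beta_{kl}=\beta s_ks_l\qquad(k,l\ge2). \tag{4}
$$

The features $x_2,\dots,x_p$ are Bernoulli variables, independent of each other and of $(x_1,\mathbf y)$. Their success probabilities are spread as evenly as possible over the values $2^{-1},2^{-2},\dots,2^{-\lceil\sqrt K\rceil}$.

For large $K$ we have $(K-2)\beta\le W$, so this distribution belongs to $\mathcal M(K,p,W)$. It does not depend on $n$.

**Theorem 2.** *Let $W>4$, $p\ge K^3$ and $m=\lfloor\log p/(3\log K)\rfloor$. For the distribution above and each $n$ with*

$$
K^4\log p\le n\le e^{c\sqrt K}\log p,
$$

*the following hold with probability $1-o(1)$.*

**(a)** *At least $p^{1/4}$ irrelevant features, each equal to 1 in exactly $m$ observations, have larger importance than $x_1$. This is true for $\mathrm{imp}$, $\mathrm{imp}'$ and $\mathrm{imp}''$, with or without an intercept.*

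**(b)** *For every $k$, the $n\times K$ matrix $\mathbf Z$ with rows $(\mathbf y_{-k}^{(i)},x_1^{(i)})$ satisfies $\lambda_{\min}(\mathbf Z^T\mathbf Z/n)\ge c$.*

**(c)** *The sum over $k$ of the Pearson statistics of the $2\times2$ tables of $(x_j,y_k)$ is strictly largest for $j=1$.*

The bound in [1, Theorem 1] depends on the size of the feature, the size of its coefficient, the smallest conditional variance, and the eigenvalue in (b). None of these degenerates as $K$ grows. That theorem therefore applies to $x_1$ and $y_1$ with fixed constants, and the ranking still fails.

Part (c) says that Binary Relevance, which the method was designed to improve upon, succeeds on the same samples. Part (a) also shows that discarding features with fewer than $m$ occurrences does not help.

### 3.5. Why $\sqrt K$?

The following description is informal. In (4) the labels have two phases. Usually block $A$ is mostly on and block $B$ mostly off. With probability of order $1/K$ the roles are exchanged.

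Within the usual phase, $x$ moves the difference between the blocks by a constant number of standard deviations. The null fit of $y_1$ cannot see $x$, so it uses this difference as a substitute and gives it a slope of constant order per standard deviation.

The rare phase lies about $\sqrt K$ standard deviations away. There the fitted log-odds have size $\sqrt K$, although the true log-odds lie in $[0,1]$. Maximum likelihood tolerates this error, because it adds only about $K^{-1/2}$ to the average loss. A rare feature whose occurrences happen to fall on such misfitted observations has a denominator of size $e^{-c\sqrt K}$ in (2).

## 4. A modified feature ranking method

We keep the null fits, with intercepts, and replace (2) by

$$
\tilde u_k(x_j)=\frac{\big(\sum_i x_j^{(i)}r_k^{(i)}\big)^2}{\sum_i\big(x_j^{(i)}-\bar x_j\big)^2},
$$

where $\bar x_j$ is the sample mean and $0/0=0$. Features are ordered by $\sum_k\tilde u_k(x_j)$. After the fits this takes $O(nK)$ operations per feature.

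The idea of not trusting the model-based variance is classical [18]. Our denominator comes from the bound $\sigma'\le1/4$, used for optimization by Böhning and Lindsay [19]. That bound also gives $4\tilde u_k\le u_k$.

**Theorem 3.** *For every fixed $W$, every distribution in $\mathcal M(K,p,W)$ and every $n\ge K^4\log p$, the modified ranking succeeds with probability $1-o(1)$.*

Thus the cost $e^{\Theta(\sqrt K)}$ is due to the denominator of the score statistic. Conditioning on the other labels and avoiding refits are compatible with a polynomial sample size.

## 5. Conclusions and future work

In bounded Ising models with one relevant binary feature, *ising+score* has polynomial sample complexity below interaction strength 4. Above this value, and for $p\ge K^3$, its sample complexity is $e^{\Theta(\sqrt K)}\log p$. So the theorem of [1] cannot be extended to a polynomial guarantee for the ranking under its own assumptions, although such a guarantee holds after a small change of the statistic.

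The results are asymptotic in $K$ and do not contradict the experiments in [1], which use at most 50 labels. We have not settled the case $W=4$, where only Theorem 1(a) applies. Upper bounds for several relevant features, and for the measures $\mathrm{imp}'$ and $\mathrm{imp}''$, also remain open here.

## Appendix A

### A.1. Auxiliary facts

Let $\ell(b,t)=\log(1+e^t)-bt$. This loss is convex and 1-Lipschitz in $t$, with second derivative $\sigma'(t)\le1/4$. We write $P_n$ for the sample average and put

$$
\mathcal L_k(f)=E\,\ell(y_k,f),\qquad \hat{\mathcal L}_k(f)=P_n\,\ell(y_k,f).
$$

When $f$ depends on the sample, $E$ refers to a new observation, with $f$ held fixed.

Let $\mathcal A$ be the space of functions $g(x,\mathbf y)$ which are affine in $\mathbf y$ for each $x\in\{0,1\}$. Let $\|g\|_\infty$ be the maximum of $|g|$ over $\{0,1\}^{K+1}$. For an affine function $f=t+\gamma^T\mathbf y$ we have $|t|\le\|f\|_\infty$ and $\|\gamma\|_1\le2\|f\|_\infty$.

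Besides textbook empirical process bounds [20], we use two concentration inequalities.

**Fact 1** (Barber [21, Theorem 4], with a weaker constant). *If $\zeta_1,\dots,\zeta_n\in[-1,1]$ are exchangeable and $z\in\mathbb R^n$ is fixed with $\sum_iz_i=0$, then*

$$
P\Big(\Big|\sum_i z_i\zeta_i\Big|>2\|z\|_2\sqrt{\log(2/\delta)}\Big)\le\delta .
$$

**Fact 2** (Külske [22, Theorem 1], for linear functions). *Let $\mathbf y$ have a positive distribution on $\{0,1\}^K$. Let $D_{kl}$ be the largest change in $P(y_k=1\mid\mathbf y_{-k})$ caused by changing $y_l$. If all row and column sums of $D$ are at most $\omega<1$, then for $\gamma\neq0$ and $s\ge0$,*

$$
P\big(|\gamma^T(\mathbf y-E\mathbf y)|\ge s\big)\le2\exp\big[-(1-\omega)^2s^2/(2\|\gamma\|_2^2)\big].
$$

**Lemma 1.** *There is a constant $\kappa>0$ such that, for all $t$, $\gamma$ and both values of $x$,*

$$
P\big(|t+\gamma^T\mathbf y|\ge\kappa\|\gamma\|_2\;\big|\;x\big)\ge v. \tag{5}
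$$

*With $\alpha=v/G$ and $c_0=\kappa/(1+\kappa)$, every $g\in\mathcal A$ satisfies*

$$
P\big(|g|\ge c_0\|g\|_\infty/\sqrt K\big)\ge\alpha. \tag{6}
$$

*Proof.* To prove (5), condition on $x$, assume $\|\gamma\|_2=1$, and put $F=t+\gamma^T\mathbf y$ and $e_k=y_k-\sigma(\eta_k)$. Let $\partial_k\psi$ be the value of a function $\psi$ at $y_k=1$ minus its value at $y_k=0$. Conditioning on $\mathbf y_{-k}$ gives

$$
E[\psi\, e_k]=E[\sigma'(\eta_k)\,\partial_k\psi]. \tag{7}
$$

For $l\ne k$ we have $|\partial_ke_l|\le|\beta_{kl}|/4$, so (7) yields $|Ee_ke_l|\le|\beta_{kl}|/16$. Also $Ee_k^2\le1/4$. Bounding the operator norm by the largest absolute row sum, we get

$$
E\Big(\sum_k\gamma_ke_k\Big)^2\le Q^2:=\frac14+\frac W{16}.
$$

Put $\kappa=v/(6Q)$.

Suppose first that $|\gamma_k|\ge2\kappa$ for some $k$. Given $\mathbf y_{-k}$, one of the two values of $y_k$ gives $|F|\ge\kappa$. Each value has conditional probability at least $v$, so (5) holds.

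Otherwise let $\psi$ be $F$ truncated to $[-3\kappa,3\kappa]$. We always have $\gamma_k\partial_k\psi\ge0$. On the event $|F|<\kappa$ we have $\partial_k\psi=\gamma_k$ for every $k$. By (7),

$$
v\,P(|F|<\kappa)\le\sum_k\gamma_kE[\sigma'(\eta_k)\partial_k\psi]=E\Big[\psi\sum_k\gamma_ke_k\Big]\le3\kappa Q=\frac v2 .
$$

Hence $P(|F|\ge\kappa)\ge1/2\ge v$.

For (6), take a value of $x$ at which $\|g\|_\infty$ is attained. It has probability at least $1/G$. At this value write $g=t+\gamma^T\mathbf y$. On the event in (5),

$$
\|g\|_\infty\le|g|+\sqrt K\|\gamma\|_2\le(1+\sqrt K/\kappa)\,|g|\le\sqrt K\,|g|/c_0 .\qquad\square
$$

Put $R=2/(v\alpha c_0)$ and $\epsilon_n=C_1\sqrt{K\log K/n}$, with a large constant $C_1$. For $n\ge K^4$ we have $K\epsilon_n=o(1)$.

**Lemma 2.** *Let $n\ge K^4$. With probability $1-o(1)$ the following event $\mathcal E$ occurs:*

1. *$P_n\big(|g|\ge c_0\|g\|_\infty/\sqrt K\big)\ge\alpha/2$ for all $g\in\mathcal A$;*
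2. *$|\hat{\mathcal L}_k(g)-\mathcal L_k(g)|\le\epsilon_n$ and $\big|P_n|g|-E|g|\big|\le\epsilon_n$ for all $k$ and all $g\in\mathcal A$ with $\|g\|_\infty\le R\sqrt K$.*

*On $\mathcal E$, with or without an intercept, each $\hat f_k$ exists and is unique, and*

$$
\|\hat f_k\|_\infty\le R\sqrt K,\qquad \mathcal L_k(\hat f_k)\le\min_{\mathcal F_k}\mathcal L_k+2\epsilon_n\le1,\qquad E|\hat f_k|\le\frac1v,\qquad P_n|\hat f_k|\le\frac2v. \tag{8}
$$

*Proof.* The space $\mathcal A$ has dimension $2K+2$, so the sets $\{|g|\ge s\}$ form a class of VC dimension $O(K)$. With probability $1-o(1)$, their empirical and true probabilities differ by at most $C\sqrt{K/n}$. Item 1 now follows from (6).

Every $g$ in item 2 is a combination of the $2K+2$ binary functions $1\{x=b\}$ and $1\{x=b\}y_l$, with coefficients of $\ell_1$ norm at most $6R\sqrt K$. This class has Rademacher complexity at most $C\sqrt{K\log K/n}$. The functions $\ell(b,t)-\log2$ and $|t|$ are 1-Lipschitz in $t$ and vanish at 0. Symmetrization, contraction and the bounded differences inequality give each bound in item 2 with failure probability at most $K^{-2}$. We take a union over $k$.

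For $f\in\mathcal F_k$, the label $y_k$ disagrees with the sign of $f$ with conditional probability at least $v$, and then the loss is at least $|f|$. Together with (6), this gives

$$
\mathcal L_k(f)\ge vE|f|\ge v\alpha c_0\|f\|_\infty/\sqrt K. \tag{9}
$$

On the sphere $\|f\|_\infty=R\sqrt K$ we therefore have $\mathcal L_k\ge2$ and $\hat{\mathcal L}_k\ge2-\epsilon_n$. Both losses equal $\log2$ at $f=0$. By convexity, both attain their minima inside the sphere.

By item 1, no nonzero $f$ vanishes on the sample. So $\hat{\mathcal L}_k$ is strictly convex and $\hat f_k$ is unique. The remaining bounds in (8) follow from item 2 and (9). $\square$

**Lemma 3.** *On $\mathcal E$ the following hold.*

**(a)** *With or without an intercept, each of $u_k(x_1)$, $u_k(x_1y_l)$ and $U_k(x_1)$ is at most $CKn$.*

**(b)** *With an intercept, $u_k(x_1)\ge\tilde u_k(x_1)\ge cn/K^2$ whenever $|a_k|\ge1/G$.*

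*Proof.* (a) By (8) and Markov's inequality, $|\hat f_k|>8/(v\alpha)$ on at most a fraction $\alpha/4$ of the sample. Combining this with item 1 of Lemma 2, we get for every $g\in\mathcal A$

$$
\sum_iw_k^{(i)}\big(g^{(i)}\big)^2\ge\frac{\alpha n}4\,\sigma'\Big(\frac8{v\alpha}\Big)\frac{c_0^2\|g\|_\infty^2}K .
$$

The numerator in (3) is at most $n^2\|g\|_\infty^2$. All functions $g$ that occur in (3) for $x_1$ belong to $\mathcal A$. This proves (a).

(b) Let $\Delta=\hat f_k-\eta_k\in\mathcal A$. Changing $x$ changes $\Delta$ by $|a_k|$, so $\|\Delta\|_\infty\ge1/(2G)$. We have

$$
\mathcal L_k(\hat f_k)-\mathcal L_k(\eta_k)=E\int_0^\Delta\big[\sigma(\eta_k+s)-\sigma(\eta_k)\big]\,ds\ge\tfrac12\sigma'(W+2G+1)\,E\min(\Delta^2,1).
$$

By (6), the right side is at least $c/K$.

Since $\eta_k-\hat f_k-a_kx\in\mathcal F_k$, convexity and the likelihood equations give

$$
\hat{\mathcal L}_k(\eta_k)\ge\hat{\mathcal L}_k(\hat f_k)-P_n[(\eta_k-\hat f_k)r_k]=\hat{\mathcal L}_k(\hat f_k)-a_kP_n[xr_k].
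$$

Item 2 of Lemma 2 applies to both $\eta_k$ and $\hat f_k$. Therefore

$$
G\,|P_n[xr_k]|\ge c/K-2\epsilon_n\ge c/(2K).
$$

The denominator of $\tilde u_k(x_1)$ is at most $n/4$, and $u_k\ge4\tilde u_k$. $\square$

In the next two lemmas the fits have an intercept. Put $T=\max_{i,k}|\hat f_k^{(i)}|$.

**Lemma 4.** *Let $n\ge K^4\log p$. With probability $1-o(1)$, for all $j\ge2$ and all $k$,*

$$
\tilde u_k(x_j)\le C\log(Kp),\qquad u_k(x_j)\le Ce^T\log(Kp).
$$

*Proof.* Fix $j\ge2$ and let $z\in\mathbb R^n$ be the centred column of $x_j$. If $z=0$, both statistics vanish.

The label columns $Y_l$ and the residual vectors $r_k$ are exchangeable and independent of $z$. Here we set $r_k=0$ if a unique fit does not exist. Put $\tau^2=4\log(2K^2p^2)$. By Fact 1 and a union bound, with probability at least $1-2/(Kp)$,

$$
|z^Tr_k|\le\tau\|z\|_2,\qquad |z^TY_l|\le\tau\|z\|_2\qquad\text{for all } j\ge2\text{ and all } k,l. \tag{10}
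$$

We work on the intersection of this event with $\mathcal E$. The residuals sum to zero, so the numerator of both statistics is $(z^Tr_k)^2\le\tau^2\|z\|_2^2$. This proves the first bound.

Let $f\in\mathcal F_k$, and let $\mathbf f\in\mathbb R^n$ be its vector of values. Item 1 of Lemma 2 gives $\|\mathbf f\|_2\ge c\sqrt{n/K}\,\|f\|_\infty$. By (10),

$$
|z^T\mathbf f|\le2\|f\|_\infty\,\tau\|z\|_2\le C\tau\sqrt{K/n}\,\|z\|_2\|\mathbf f\|_2\le\tfrac12\|z\|_2\|\mathbf f\|_2 .
$$

Hence $\|z-\mathbf f\|_2^2\ge\frac34\|z\|_2^2$. All weights are at least $e^{-T}/4$, and $\mathcal F_k$ contains the constants. So the denominator of $u_k(x_j)$ is at least $\frac3{16}e^{-T}\|z\|_2^2$. $\square$

**Lemma 5.** *If $W<4$ and $n\ge K^4$, then $T\le C\sqrt{\log(nK)}$ with probability $1-o(1)$.*

*Proof.* Let $f_k^*$ minimize $\mathcal L_k$ over $\mathcal F_k$. On $\mathcal E$, the convex set $\{f\in\mathcal F_k:\mathcal L_k(f)\le1\}$ contains $f_k^*$ and $\hat f_k$. For $f$ in this set, (9) gives $P(|f|>2/(v\alpha))\le\alpha/2$. By (6),

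$$
E[\sigma'(f)g^2]\ge c\|g\|_\infty^2/K\qquad\text{for all } g\in\mathcal F_k .
$$

Taylor's formula at $f_k^*$ and (8) now yield $\|\hat f_k-f_k^*\|_\infty^2\le CK\epsilon_n\le1$. It remains to bound the nonrandom functions $f_k^*$ on the sample.

Write $f_k^*=t+\gamma^T\mathbf y$. Since $E|f_k^*|\le1/v$, inequality (5) gives $\|\gamma\|_2\le1/(\kappa v^2)$. Also $|E[f_k^*\mid x]|\le G/v$ for both values of $x$.

Given $x$, the matrix in Fact 2 satisfies $D_{kl}\le|\beta_{kl}|/4$, so we may take $\omega=W/4<1$. Thus $P(|f_k^*|\ge C+s)\le2e^{-cs^2}$. A union bound over the $n$ observations and $K$ labels completes the proof. $\square$

### A.2. Proof of Theorem 1(a), (b) and Theorem 3

Let $n\ge K^4\log p$. By Lemmas 2, 3(b) and 4, with probability $1-o(1)$ all fits exist and

$$
\sum_k\tilde u_k(x_1)\ge\frac{cn}{K^2},\qquad \max_{j\ge2}\sum_k\tilde u_k(x_j)\le CK\log(Kp).
$$

Since $\log(Kp)\le(1+\log K)\log p$, the first quantity exceeds the second for large $K$. This proves Theorem 3.

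The same lemmas give $\mathrm{imp}(x_1)\ge cn/K^2$ and $\mathrm{imp}(x_j)\le CKe^T\log(Kp)$ for all $j\ge2$. So *ising+score* succeeds whenever

$$
n>CK^3e^T\log(Kp). \tag{11}
$$

By (8) we have $T\le R\sqrt K$, which gives Theorem 1(a).

If $W<4$, Lemma 5 gives $e^T\le C_\varepsilon n^{\varepsilon/(1+\varepsilon)}$. Then (11) holds as soon as $n^{1/(1+\varepsilon)}\ge C_\varepsilon K^4\log p$, with a larger $C_\varepsilon$. This gives Theorem 1(b). $\square$

### A.3. Auxiliary facts for the example

Consider model (4). Put $V=\sum_{k\ge2}s_ky_k$ and $M=\sum_{k\ge2}y_k$. The weight of $\mathbf y_{-1}$ given $x$ is

$$
\exp\Big[\frac\beta2V^2-\frac\beta2M+\frac{xV}{\sqrt N}\Big]=\frac1{\sqrt{2\pi\beta}}\int\exp\Big[\xi V-\frac\beta2M-\frac{(\xi-x/\sqrt N)^2}{2\beta}\Big]\,d\xi .
$$

We may therefore attach a latent variable $\xi$ to each observation. Given $(x,\xi)$, all labels are independent, with

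$$
P(y_1=1\mid x,\xi)=\sigma(x),\qquad P(y_k=1\mid x,\xi)=\sigma(s_k\xi-\beta/2)\quad(k\ge2).
$$

In particular, $\mathbf y_{-1}$ is independent of $(x,y_1)$ given $\xi$. The density of $\xi$ given $x$ is proportional to

$$
\exp\Big[-\frac{N\xi^2}J+\frac{2x\sqrt N\,\xi}J\Big]\big(1+e^{\xi-\beta/2}\big)^{N+d}\big(1+e^{-\xi-\beta/2}\big)^N. \tag{12}
$$

Put $\sigma_*=\sigma(\xi_*)>1/2$ and $S=\sqrt N\,(\sigma(\xi)-\sigma_*)$.

**Lemma 6.** *In model (4):*

**(a)** *$P(\xi<0,\;y_1=b)\ge c/K$ for $b=0,1$, and $S\le-c\sqrt K$ whenever $\xi<0$;*

**(b)** *$ES^2\le C$ and $\mathrm{Cov}(y_1,S)\ge c$;*

**(c)** *$E\,\mathrm{Var}(x\mid\mathbf y)\ge c$.*

*Proof.* Uniformly in $\xi$,

$$
\big(1+e^{\xi-\beta/2}\big)\big(1+e^{-\xi-\beta/2}\big)=2e^{-\beta/2}\big(\cosh\xi+\cosh(\beta/2)\big)=4e^{-\beta/2}\cosh^2(\xi/2)\,\big(1+O(N^{-2})\big).
$$

Since $d\beta=o(1)$, the density (12) is proportional to

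$$
(1+o(1))\,\exp\big[-N\phi(\xi)+2x\sqrt N\,\xi/J\big]\,(1+e^\xi)^d, \tag{13}
$$

again uniformly in $\xi$.

On $\xi>0$ substitute $t=\sqrt N(\xi-\xi_*)$, and divide (13) by its value at $\xi_*$. The result converges pointwise to $\exp[-\phi''(\xi_*)t^2/2+2xt/J]$. It is dominated by $2\exp(-ct^2+C|t|)$, because $\phi(\xi)-\phi(\xi_*)\ge c(\xi-\xi_*)^2$ for $\xi\ge0$ and $d\le\sqrt N$.

Thus, given $x$ and $\xi>0$, the variable $t$ converges to a normal law with mean $x\nu$ and variance $1/\phi''(\xi_*)$, where $\nu=2/(J\phi''(\xi_*))>0$. The convergence holds in total variation and for the first two moments.

For $x=0$ the same argument applies around $-\xi_*$. It gives

$$
\frac{P(\xi<0\mid x=0)}{P(\xi>0\mid x=0)}=(1+o(1))\Big(\frac{1+e^{-\xi_*}}{1+e^{\xi_*}}\Big)^d=(1+o(1))\,e^{-d\xi_*}.
$$

By the choice of $d$, this lies between $c/K$ and $C/K$. Passing to $x=1$ multiplies (12) by an increasing function of $\xi$, so $P(\xi<0\mid x=1)\le C/K$.

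(a) Given $x=0$, the label $y_1$ is a fair coin independent of $\xi$. For $\xi<0$ we have $S\le-\sqrt N(\sigma_*-1/2)$.

(b) Since $|S|\le\sqrt N$, the event $\xi<0$ contributes $O(1)$ to $ES^2$ and $o(1)$ to $E[S\mid x]$. On $\xi>0$ we have $|S|\le|t|/4$ and $S=\sigma'(\xi_*)t+O(t^2/\sqrt N)$. Hence $ES^2\le C$ and $E[S\mid x]\to x\nu\sigma'(\xi_*)$. As $y_1$ and $\xi$ are independent given $x$,

$$
\mathrm{Cov}(y_1,S)=\tfrac14\big(\sigma(1)-\tfrac12\big)\big(E[S\mid x=1]-E[S\mid x=0]\big)\ge c .
$$

(c) We have $E\,\mathrm{Var}(x\mid\mathbf y)\ge E\,\mathrm{Var}(x\mid\xi,\mathbf y)=E\,\mathrm{Var}(x\mid t,y_1)$. The last quantity is at least $(1-\mathrm{TV})/4$, where $\mathrm{TV}$ is the total variation distance between the laws of $(t,y_1)$ given $x=0$ and given $x=1$. These laws converge in total variation to mutually absolutely continuous limits, so $\mathrm{TV}\le1-c$. $\square$

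The next lemma is the main step of the lower bound.

**Lemma 7.** *In model (4), let $n\ge K^4$, and fit $y_1$ with or without an intercept. There is a constant $c_2>0$ such that the following holds with probability $1-o(1)$. For some $b\in\{0,1\}$ there is a set $\mathcal I$ of at least $cn/K$ observations with*

$$
y_1^{(i)}=b,\qquad (2b-1)\,\hat f_1^{(i)}\le-c_2\sqrt K\qquad(i\in\mathcal I).
$$

*Proof.* We work on $\mathcal E$. Let $q=P(y_1=1)$ and $t_0=\sigma^{-1}(q)$. Let $H=\mathcal L_1(t_0)$ be the smallest loss of a constant predictor.

*Step 1: the fit beats every constant.* Let $\bar y_A$ and $\bar y_B$ be the averages of the labels in the two blocks. For a fixed $\lambda>0$ consider

$$
f_0=t_0(\bar y_A+\bar y_B)+\lambda\sqrt N\big[(1-\sigma_*)\bar y_A-\sigma_*\bar y_B\big].
$$

This function has no intercept. Given $\xi$, the two averages are independent, have variances at most $1/(4N)$, and have means $\sigma(\xi)+O(1/N)$ and $1-\sigma(\xi)+O(1/N)$. Thus $\zeta=f_0-t_0$ satisfies

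$$
E[\zeta\mid\xi,y_1]=\lambda S+o(1),\qquad E\zeta^2\le C\lambda^2+o(1).
$$

By Taylor's formula and Lemma 6(b),

$$
\mathcal L_1(f_0)\le H-E[(y_1-q)\zeta]+\tfrac18E\zeta^2\le H-c\lambda+C\lambda^2+o(1).
$$

Choose $\lambda$ to be a small constant. Then (8) gives $\mathcal L_1(\hat f_1)\le H-\delta$ for a constant $\delta>0$.

*Step 2: the fit extrapolates to the rare phase.* Write $\hat f_1=\theta_0+\sum_{k\ge2}\theta_ky_k$. By (8), $\sum_{k\ge2}|\theta_k|\le2R\sqrt K$. The conditional mean of this function given $\xi$ is

$$
\mu(\xi)=\theta_0+\sum_{k\ge2}\theta_k\,\sigma(s_k\xi-\beta/2)=\mu_0+\rho S+O(K^{-1/2}).
$$

Here $\rho=N^{-1/2}\sum_{k\ge2}s_k\theta_k$, the number $\mu_0$ does not depend on $\xi$, and the error is uniform in $\xi$. We used $\sigma(-\xi)=1-\sigma(\xi)$ and $\beta=O(1/K)$. Note that $|\rho|\le C$.

Since $y_1$ and $\mathbf y_{-1}$ are independent given $\xi$, Jensen's inequality and the Lipschitz property of $\ell$ give

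$$
H-\delta\ge\mathcal L_1(\hat f_1)\ge E\,\ell(y_1,\mu(\xi))\ge H-|\rho|\,E|S|-o(1).
$$

As $E|S|\le C$, we conclude that $|\rho|\ge c$. Moreover, $|\mu_0|\le E|\hat f_1|+|\rho|E|S|+o(1)\le C$.

Put $b=1$ if $\rho>0$, and $b=0$ otherwise. By Lemma 6(a), there is a constant $c_1>0$ with

$$
(2b-1)\,\mu(\xi)\le-c_1\sqrt K\qquad\text{for all }\xi<0. \tag{14}
$$

*Step 3: the error appears in the sample.* For $b'=0,1$ let $I_{b'}=\{i:\xi^{(i)}<0,\;y_1^{(i)}=b'\}$. By Lemma 6(a) and Chernoff's bound, with probability $1-o(1)$ both sets have size at least $cn/K\ge cK^3$.

Condition on all the variables $\xi^{(i)}$ and $y_1^{(i)}$. By Hoeffding's inequality, with probability at least $1-4Ke^{-cK}$,

$$
\Big|\frac1{|I_{b'}|}\sum_{i\in I_{b'}}\big[y_k^{(i)}-\sigma(s_k\xi^{(i)}-\beta/2)\big]\Big|\le\frac1K\qquad\text{for all }k\ge2\text{ and } b'=0,1 .
$$

This event does not involve the fit, so we may apply it to the random coefficients $\theta_k$ and the random $b$. With (14), it shows that the average of $(2b-1)\hat f_1^{(i)}$ over $I_b$ is at most $-c_1\sqrt K+2R/\sqrt K$.

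Every term of this average is at least $-R\sqrt K$. Hence a fraction at least $c_1/(4R)$ of the terms are at most $-c_1\sqrt K/2$. These observations form $\mathcal I$, and we take $c_2=c_1/2$. $\square$

### A.4. Proof of Theorem 2 and Theorem 1(c)

Take the constant $c$ in the range of $n$ to be at most $\min(1,c_2)/2$. Note that $m\ge1$ and $m\ge\log p/(6\log K)$.

**Part (a).** Condition on the sampled values of $(x_1,\xi,\mathbf y)$, and assume $\mathcal E$ and the conclusion of Lemma 7. The set $\mathcal I$ is then fixed, and $|\mathcal I|\ge m$.

In the given range of $n$ we have $2^{-\lceil\sqrt K\rceil}\le m/n\le1/2$. So one of the success probabilities of the irrelevant features, say $\pi$, lies in $[m/n,\,2m/n]$. At least $p/(2\sqrt K)$ features have this success probability.

Call such a feature *misleading* if it equals 1 in exactly $m$ observations, all of which belong to $\mathcal I$. For large $K$ this has probability

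$$
\binom{|\mathcal I|}m\pi^m(1-\pi)^{n-m}\ge\Big(\frac{|\mathcal I|\,\pi}m\Big)^me^{-4m}\ge\Big(\frac cK\Big)^m\ge K^{-3m/2}\ge p^{-1/2}.
$$

The features are independent. The number of misleading ones is therefore binomial, with mean at least $p^{1/2}/(2\sqrt K)\ge p^{1/3}/2$. It is at least $p^{1/4}$ with probability $1-o(1)$.

On $\mathcal I$, the residuals $r_1^{(i)}$ have a common sign and absolute value at least $1/2$. The weights $w_1^{(i)}$ are at most $e^{-c_2\sqrt K}$. Taking $g=x_j$ in (3), we see that every misleading feature satisfies

$$
u_1(x_j)\ge\frac{(m/2)^2}{m\,e^{-c_2\sqrt K}}\ge\frac{e^{c_2\sqrt K}\log p}{24\log K}.
$$

All three importance measures of $x_j$ are at least $u_1(x_j)$. By Lemma 3(a), all three importance measures of $x_1$ are at most

$$
CK^3n\le CK^3e^{c_2\sqrt K/2}\log p,
$$

which is smaller for large $K$. This proves (a). Taking $n=\lfloor e^{c\sqrt K}\log p\rfloor$ gives Theorem 1(c).

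**Part (b).** Let $\gamma\in\mathbb R^K$ and $s\in\mathbb R$. By (5), $E(\gamma^T\mathbf y+sx)^2\ge v\kappa^2\|\gamma\|_2^2$. By Lemma 6(c), the same expectation is at least $s^2E\,\mathrm{Var}(x\mid\mathbf y)\ge cs^2$. So the second moment matrix of $(\mathbf y,x)$ has smallest eigenvalue at least $c$.

By Hoeffding's inequality, with probability $1-o(1)$ all entries of its sample version have error at most $C\sqrt{\log K/n}$. The error in operator norm is then at most $CK\sqrt{\log K/n}=o(1)$. Each matrix $\mathbf Z^T\mathbf Z/n$ is a principal submatrix of this sample version, which proves (b).

**Part (c).** The Pearson statistic of a $2\times2$ table is $n$ times the squared sample correlation, taken as 0 for a constant feature. With probability $1-o(1)$, every label has sample variance at least $v/2$. The second inequality in (10) then bounds the sum of the Pearson statistics of every irrelevant feature by $2K\tau^2/v=o(n)$.

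The correlation between $x_1$ and $y_1$ is a positive constant. So the sum for $x_1$ is at least $cn$ with probability $1-o(1)$. $\square$

## References

[1] P. Teisseyre, Feature ranking for multi-label classification using Markov networks, *Neurocomputing* 205 (2016); arXiv:1602.07464.

[2] C. R. Rao, Large sample tests of statistical hypotheses concerning several parameters with applications to problems of estimation, *Proc. Cambridge Philos. Soc.* 44 (1948).

[3] J. Fan, R. Song, Sure independence screening in generalized linear models with NP-dimensionality, *Ann. Statist.* 38 (2010).

[4] E. Barut, J. Fan, A. Verhasselt, Conditional sure independence screening, *J. Amer. Statist. Assoc.* 111 (2016).

[5] S. D. Zhao, Y. Li, Score test variable screening, *Biometrics* 70 (2014).

[6] T. Dunning, Accurate methods for the statistics of surprise and coincidence, *Computational Linguistics* 19 (1993).

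[7] R. Dey, E. M. Schmidt, G. R. Abecasis, S. Lee, A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS, *Amer. J. Hum. Genet.* 101 (2017).

[8] D. A. Freedman, How can the score test be inconsistent?, *Amer. Statist.* 61 (2007).

[9] H. Chardon, M. Lerasle, J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137.

[10] H. Chardon, R. Pathak, N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507.

[11] S. Wu, S. Sanghavi, A. G. Dimakis, Sparse logistic regression learns all discrete pairwise graphical models, *NeurIPS* (2019).

[12] J. Gaitonde, E. Mossel, A unified approach to learning Ising models: beyond independence and bounded width, arXiv:2311.09197.

[13] J. Bento, A. Montanari, Which graphical models are difficult to learn?, *NIPS* (2009); arXiv:0910.5761.

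[14] S. Mendelson, Learning without concentration, *J. ACM* 62 (2015).

[15] R. S. Ellis, C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, *Z. Wahrsch. Verw. Gebiete* 44 (1978).

[16] L. H. Y. Chen, Q.-M. Shao, A non-uniform Berry–Esseen bound via Stein's method, *Probab. Theory Related Fields* 120 (2001).

[17] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros, Learning Ising models from one or multiple samples, *STOC* (2021).

[18] D. D. Boos, On generalized score tests, *Amer. Statist.* 46 (1992).

[19] D. Böhning, B. G. Lindsay, Monotonicity of quadratic-approximation algorithms, *Ann. Inst. Statist. Math.* 40 (1988).

[20] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[21] R. F. Barber, Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables, arXiv:2404.06457.

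[22] C. Külske, Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures, *Comm. Math. Phys.* 239 (2003).
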